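# Adaptive Noisy Data Augmentation in High Dimensions: The Effective Penalty and a Square-Root Threshold for the Noise Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive noise augmentation (PANDA) procedure of Li and Liu regularizes a generalized linear model (GLM) by appending $n_e$ rows of Gaussian noise to the data. Its main theorem holds the number $p$ of predictors fixed and states that the loss averaged over $m$ noise batches, together with its minimizer, converges to the expected penalized loss and its minimizer. We allow $p$ to be comparable to $N=mn_e$, and show that the penalty in effect is the expected one multiplied by $1-p/N$. For lasso-type noise, we prove that the iterates approach the lasso solution at this reduced penalty in a polylogarithmic number of steps, without assuming convergence or a good start. In linear regression with a bounded scaled Gram matrix, it suffices that $N-p$ exceed $\sqrt p$ by a polylogarithmic factor. If $N-p=O(\sqrt p)$, no noise level keeps the iterates near the solution. We also obtain a non-Gaussian limit law for the estimates of zero coefficients.

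**keywords**: noise augmentation, high-dimensional regression, lasso, leave-one-out analysis, inverse Wishart distribution

## 1 Introduction

Training on noisy data is a classical way to regularize a model (Bishop, 1995). PANDA (Li and Liu, 2022) does so by appending artificial observations whose variances depend on the current estimate, and then refitting an ordinary GLM. The same device has been applied to graphical models (Li et al., 2018) and tensor regression (Yan et al., 2023). LeJeune et al. (2021) identify the penalties induced in expectation by a related class of adaptive dropout methods.

The justification of PANDA is Theorem 1 of Li and Liu (2022). It assumes a compact parameter set and an algorithm that has already converged, and it sends $n_e$ or $m$ to infinity with $p$ fixed. It does not say how much noise a large model needs, or what PANDA computes when the number of noise rows is of the same order as $p$.

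We address both questions with finite-sample bounds. Write $N=mn_e$.

1) *The effective penalty is smaller than the expected one.* The minimum and minimizer of the augmented loss are close to those of a penalized loss whose penalty is multiplied by $1-p/N$.

2) *The iterates reach the corresponding lasso solution.* No restriction is placed on the parameter space. The result allows $p/N\to\alpha>0$, and $p/N\to1$ in linear regression.

3) *The critical noise size is $N-p\asymp\sqrt p$.* For linear regression with a bounded scaled Gram matrix, our sufficient and necessary conditions agree up to logarithms.

4) *The estimates of zero coefficients have a non-Gaussian limit* on the scale $1/(N-p)$.

The noiseless counterpart of PANDA is the adaptive ridge, or local quadratic approximation (Grandvalet, 1998; Fan and Li, 2001). Smoothed versions are analyzed by Hunter and Li (2005), Daubechies et al. (2010) and Kümmerle et al. (2021), and our descent inequality adapts their majorization argument. The factor $1-p/N$ is the bias of an inverted Wishart matrix, familiar from random matrix theory and sketching (Marchenko and Pastur, 1967; Dereziński et al., 2021). A single least-squares PANDA step is a regularized regression on a Gaussian design, for which precise asymptotics exist (Thrampoulidis et al., 2018). We use the leave-one-out method of El Karoui et al. (2013). The main new work concerns the adaptive iteration, in which each random fit determines the next noise distribution.

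Sec 2 describes the procedure, Sec 3 states the results, Sec 4 gives two examples, and Sec 5 discusses what remains open. Proofs are in the supplementary materials.

## 2 Methodology

### 2.1 Noise Augmentation and the Effective Penalty

Let $q(\zeta,y)$ be the negative log-likelihood of a response $y$ at linear predictor $\zeta$. We take it to be smooth, convex and bounded below in $\zeta$. Let $\theta_0$ minimize $q(\cdot,\bar y)$, and set

$$l(\theta)=\sum_{i=1}^nq(\theta_0+\mathbf x_i^T\theta,y_i),\qquad b(\zeta)=q(\theta_0+\zeta,\bar y)-q(\theta_0,\bar y),\qquad b_2=b''(0).$$

We assume $b''>0$ and $|b'''|\le\nu b''$ with $\nu\in\{0,1\}$. Linear regression, $q=(y-\zeta)^2/2$, has $\nu=0$. Logistic, Poisson, exponential and negative binomial regression have $\nu=1$. We exclude the trivial case $\nabla l(0)=0$.

Given positive weights $w_j$, the noise rows have response $\bar y$ and independent predictors $e_{ij}\sim N(0,\lambda/w_j)$. For example, bridge-type noise takes $w_j$ to be a power of the absolute current estimate. Up to a constant, the augmented loss averaged over $m$ batches is

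$$\bar l_p(\theta)=l(\theta)+\frac1m\sum_{i=1}^Nb(\mathbf e_i^T\theta),\qquad\theta\in\mathbb R^p.\tag{1}$$

Its expectation is $l+P$ to second order, and exactly so if $\nu=0$, where

$$P(\theta)=\tfrac12b_2\lambda n_e\sum_j\theta_j^2/w_j .$$

For $N>p$ define

$$d=N-p,\qquad\Lambda=b_2\lambda n_e\Big(1-\frac pN\Big),\qquad f=l/\Lambda,\qquad g=-\nabla f.\tag{2}$$

For an integer $s\ge1$ we use the norm

$$\|v\|=\max\{\|v\|_2,\ \|v\|_1/\sqrt s\},\qquad M=\|(1,\dots,1)\|=\max\{\sqrt p,\ p/\sqrt s\}.$$

Every $s\ge p$ gives the Euclidean norm and $M=\sqrt p$. Smaller values of $s$ accommodate designs with $p\gg n$.

**Condition 1 (scale of the problem).** For some $K\ge2$, we have $f(0)-\inf f\le K$ and $v^T\nabla^2f(\theta)v\le K\|v\|^2$ for all $v$ and all $\theta\in\mathcal C$. Here $\mathcal C$ is the set of points within distance 1 of $\mathcal C_0=\{\theta:f(\theta)\le f(0)\}$.

The second requirement is essentially an upper bound on the $s$-sparse eigenvalues of the Hessian. No lower bound on eigenvalues is imposed.

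### 2.2 Algorithmic Steps

With lasso-type noise, start from $\theta^{(0)}$ with no zero entry and repeat the following for $t=0,\dots,T-1$.

1. Set $w_j=|\theta_j^{(t)}|$ and draw $N$ fresh noise rows.
2. Let $\theta^{(t+1)}$ minimize (1).

For $N\ge p$, the iterates are almost surely well defined and have no zero entries (Sec S.1). They will be compared with the minimizers of

$$F(\theta)=f(\theta)+\|\theta\|_1=\Lambda^{-1}\{l(\theta)+\Lambda\|\theta\|_1\}.$$

The factor $\frac12$ in $P$ disappears, as usual for the adaptive ridge, because the weights stay fixed during each fit.

**Remark 1 (conventions).** We hold the intercept at $\theta_0$, as the proofs of Li and Liu (2022) do. We use the noise response $\bar y$ in logistic regression too, since random labels would add a linear term to (1) that does not vanish as $n_e\to\infty$. With these conventions, $m=1$ is their algorithm with unit window. For $m>1$ we minimize the averaged loss, which is the object of their Theorem 1.

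## 3 Theoretical Properties

Probabilities refer to the noise, with the data fixed. Throughout, $\beta\in(0,1/2]$, and $A$ is a sufficiently large absolute constant. For a logarithmic factor $L$ specified in each theorem, put

$$\epsilon=\{L(M+\nu\lambda N)/d\}^{1/2}.\tag{3}$$

### 3.1 The Noise-Augmented Loss Function and Its Minimizer

**Theorem 1 (effective penalty).** Assume Condition 1, and let $w$ be any positive weights with $\|w\|\le K$. Let $L=\log(N/\beta)$ and suppose $\epsilon\le K^{-A}$. Let $\hat\theta$ minimize $\bar l_p$, and let $\theta^\circ$ minimize

$$l_p^\circ=l+(1-p/N)P.$$

Then, with probability at least $1-\beta$,

$$\|\hat\theta-\theta^\circ\|+\Lambda^{-1}\big|\bar l_p(\hat\theta)-l^\circ_p(\theta^\circ)\big|\le K^A\epsilon .$$

The proof is in Sec S.2. For fixed data, $m$ and $\lambda n_e$, taking $\beta=N^{-2}$ recovers almost sure convergence to the minimizer of $l+P$ as $n_e\to\infty$, now with a rate and without compactness. In linear regression the same holds as $m\to\infty$.

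When $p$ is large, pointwise convergence of $\bar l_p$ does not determine the minimizer. A predictor with a tiny weight has a very large noise column. Its coefficient can absorb one degree of freedom of the noise while hardly changing the fit to the data. About $N-p$ degrees of freedom remain to penalize the other coefficients.

### 3.2 Convergence of the Iterates

**Definition 1 (regular solution).** A minimizer $\theta^*$ of $F$ with support $S\ne\emptyset$ is *regular* if

- $|\theta_j^*|\ge1/K$ for $j\in S$;
- $|g_j(\theta^*)|\le1-1/K$ for $j\notin S$;
- $\nabla^2_{SS}f(\theta)\succeq I/K$ whenever $\|\theta-\theta^*\|\le1/K$.

**Theorem 2 (global convergence at the effective penalty).** Assume Condition 1 and $\|\theta^{(0)}\|\le K$. Let $\delta\in(0,1]$, $\Gamma=(K/\delta)^A$ and

$$L=\log(NT/\beta)+\max_j\log_+(1/|\theta_j^{(0)}|).$$

Suppose that

$$s\ge\Gamma\qquad\text{and}\qquad N-p\ge\Gamma L^5(M+\nu\lambda N).\tag{4}$$

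With probability at least $1-\beta$, the following hold for all $t$ with $\Gamma L^2\le t\le T$.

1) There is a point $\check\theta$ with $\|\theta^{(t)}-\check\theta\|\le\delta$ and $F(\check\theta)\le\min F+\delta$.

2) If $\theta^*$ is regular, then

$$\|\theta^{(t)}-\theta^*\|\le\Gamma\left\{\sqrt{\frac{L(1+\nu\lambda N)}{N-p}}+\frac{LM}{N-p}\right\},\qquad\max_{j\notin S}|\theta_j^{(t)}|\le\frac{\Gamma L}{N-p}.\tag{5}$$

The proof is in Sec S.3. Taking $\beta=N^{-2}$ and applying the Borel–Cantelli lemma gives the asymptotic form.

**Corollary 1 (almost sure convergence in growing dimension).** Consider problems indexed by $N$ that satisfy Condition 1, Definition 1 and $\|\theta^{(0)}\|\le K$ with a common $K$. Let $t_N$ and $\max_j1/|\theta_j^{(0)}|$ grow at most polynomially in $N$, and suppose

$$s\to\infty,\qquad\frac{t_N}{\log^2N}\to\infty,\qquad\frac{N-p}{(M+\nu\lambda N)\log^5N}\to\infty .$$

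Then $\|\theta^{(t_N)}-\theta^*\|\to0$ almost surely.

The factor $1-p/N$ cannot be dropped. Let $\theta^\dagger$ be a lasso solution at the nominal level $b_2\lambda n_e$. Either $\theta^\dagger=0$ or $\|g(\theta^\dagger)\|_\infty=N/d$, whereas $\|g(\theta^*)\|_\infty=1$. In both cases $\|\theta^\dagger-\theta^*\|\ge p/(KN)$. So under the assumptions of Corollary 1, the nominal solution is reached only if $p/N\to0$.

### 3.3 The Necessary Noise Size

For linear regression with $s\ge p$, the noise requirement in (4) is $N-p\ge\Gamma L^5\sqrt p$. The next theorem shows that the order $\sqrt p$ cannot be lowered, even by retuning $\lambda$.

**Theorem 3 (square-root threshold).** In linear regression, fix any target level $\Lambda>0$. Suppose that $f=l/\Lambda$ satisfies Condition 1 with $s\ge p\ge2K^2$, and that $\theta^*$ is regular. Run the iteration with any $N\ge p$ and any $\lambda>0$, not necessarily related to $\Lambda$ by (2). If $k\ge1$ and $2^k\ge\max_j\log(1/|\theta_j^{(0)}|)$, then

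$$\Pr\left\{\max_{0\le t\le k}\|\theta^{(t)}-\theta^*\|_2\le\Big(\frac\beta K\Big)^A\frac{\sqrt p}{N-p+\sqrt p}\right\}\le\beta .$$

The proof is in Sec S.4. By the Markov property, the bound can be restarted at any time. If $N-p=O(\sqrt p)$, the iterates therefore leave a fixed neighborhood of $\theta^*$ within a doubly logarithmic number of steps, with probability at least $1-\beta$. If (4) holds and $N\le2p$, the radius in Theorem 3 matches (5) up to constants and one factor $L$.

### 3.4 Asymptotic Distribution of the Zero Coefficients

**Proposition 1 (limit law).** For $|g_0|<1$, the Markov chain

$$U_{k+1}=g_0|U_k|+|U_k|^{1/2}\xi_k,\qquad\xi_k\ \text{i.i.d. }N(0,1),\tag{6}$$

has a unique invariant law $\Pi_{g_0}$ on $\mathbb R\setminus\{0\}$, and this law is not Gaussian. In the setting of Corollary 1, if $j=j_N\notin S$ and $g_j(\theta^*)\to g_0$, then

$$(N-p)\,\theta_j^{(t_N)}/\|\theta^*\|_1\ \overset d\longrightarrow\ \Pi_{g_0}.$$

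The proof is in Sec S.5. This explains the threshold: about $p$ errors of size $1/(N-p)$ have Euclidean norm $\sqrt p/(N-p)$.

## 4 Examples

### 4.1 Linear Regression

Let $\mathbf x^T\mathbf x=nI$ and $\mathbf x^T(\mathbf y-\bar y\mathbf 1)/n=(3,0,\dots,0)^T$. Take $m=1$, $\lambda n_e=2n$ and $p/n_e\to\alpha\in[0,1)$. For given weights the expected loss does not depend on $\alpha$, yet Corollary 1 gives

$$\theta_1^{(t_N)}\to1+2\alpha .$$

The other coefficients have $g_0=0$. Iterating (6) shows that $\Pi_0$ is the law of $\pm\prod_{i\ge0}|\xi_i|^{2^{-i}}$, with an independent fair sign.

### 4.2 Logistic Regression with $p\gg n$

Let the design have independent standard normal entries, with $\log^{12}p\le n\le p/\log^6p$, and let $\bar y$ stay away from 0 and 1. Put $s=\lfloor n/\log p\rfloor$. By a union bound, all $s$-column submatrices have operator norm $O(\sqrt n)$ with probability tending to one. Splitting $v$ into blocks of $s$ entries of decreasing magnitude then gives $\|\mathbf xv\|_2^2=O(n)\|v\|^2$.

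Take $m=1$, $n_e=2p$ and $\lambda\asymp n/p$. Then $\Lambda\asymp n$, Condition 1 holds with bounded $K$, and (4) holds for large $p$ when $L=O(\log p)$. PANDA thus solves the logistic lasso at half the nominal level, in the sense of Theorem 2.

## 5 Discussion

To obtain a lasso penalty $\Lambda$, the noise level should be $\lambda=\Lambda/\{b_2(n_e-p/m)\}$. With this calibration, linear regression with a bounded scaled Gram matrix needs only slightly more than $p+\sqrt p$ noise rows.

Theorem 1 covers general positive weights, but the results on the iteration are proved only for lasso-type noise. They do not cover a sliding average of minimizers or the case $N<p$. For non-Gaussian outcomes we require $\lambda N/(N-p)$ to be small, and we prove no matching lower bound. The exponent $A$ has not been optimized, so the bounds are most informative when $K$ is bounded or grows slowly. The limit of the iterates inside the window $N-p\asymp\sqrt p$ remains open.

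---

# Supplementary Materials

The letters $C$ and $c$ denote a positive and a negative power of $K$, with absolute exponents that may change from line to line. The notation $O(\cdot)$ hides a factor $C$. Products and square roots of vectors are entrywise, $\iota_j$ is the $j$th basis vector, $D=\operatorname{diag}(w)$, and $\|u\|_B^2=u^TBu$.

## S.1 Analysis of One Fit

**Gradient bounds.** Let $\|\cdot\|_*$ be the dual of $\|\cdot\|$. Condition 1 gives $\|g(\theta)-g(\theta')\|_*\le K\|\theta-\theta'\|$ on $\mathcal C$. A steepest descent step of length $\|g\|_*/K$ from a point of $\mathcal C_0$ stays in $\mathcal C_0$ and lowers $f$ by at least $\|g\|_*^2/(2K)$. Hence

$$\|g\|_\infty\le\|g\|_*\le2K\ \text{ on }\mathcal C_0,\qquad\|g\|_*\le3K\ \text{ on }\mathcal C.$$

In particular, on $\mathcal C_0$ the $s$ largest values of $g_j^2$ sum to at most $4K^2$. Define the norm $\mu(v)=\max\{\|v\|_\infty,\|v\|_1/s\}\le\|v\|$, and write $\mu=\mu(w)$. Separating those $s$ entries from the others gives

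$$\sum_jw_jg_j(0)^2\le8K^2\mu.\tag{S1}$$

**Leaving out one column.** Write $e_{ij}=\sqrt{\lambda/w_j}\,z_{ij}$, where $Z=(z_{ij})$ is standard Gaussian with rows $z_i$. Put $\theta=\sqrt w\,u$ and $W=Z^TZ/d$. Then $\bar l_p/\Lambda$ equals

$$G(u)=f(\sqrt w\,u)+R(u),\qquad R(u)=\frac1{b_2\lambda d}\sum_{i=1}^Nb(\sqrt\lambda z_i^Tu).$$

Almost surely $R$ is strictly convex and coercive. Let $\hat u$ minimize $G$, and let $\tilde u^j$ minimize $G$ subject to $u_j=0$. Comparison with $u=0$ shows that both correspond to points of $\mathcal C_0$ and satisfy $R\le K$.

The vector $\tilde u^j$ does not depend on column $j$ of $Z$. Therefore

$$Q_j:=-\partial_jG(\tilde u^j)=\sqrt{w_j}\,\tilde g_j+\sigma_j\xi_j,\tag{S2}$$

where

$$\tilde g_j=g_j(\sqrt w\,\tilde u^j),\qquad\sigma_j^2=\frac1{b_2^2\lambda d^2}\sum_ib'(\sqrt\lambda z_i^T\tilde u^j)^2,$$

and $\xi_j\sim N(0,1)$ is independent of the other columns. If $\sigma_j=0$, take $\xi_j=z_{1j}$. In that case $\tilde u^j=0$, and $g(0)\ne0$ forces $\tilde g_j\ne0$. Thus $Q_j\ne0$, and hence $\hat u_j\ne0$, almost surely.

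Let $\omega_j=|Q_j|/(\sqrt{w_j}|\tilde g_j|+\sigma_j)$. Given the other columns, $\omega_j=|a+\sigma\xi_j|$ with $|a|+\sigma=1$. The density of $a+\sigma\xi_j$ is at most 1 on $[-\frac14,\frac14]$. This is immediate if $\sigma\ge\frac12$. Otherwise $|a|>\frac12$, and the density there is at most $4\sup_xx\varphi(x)<1$, where $\varphi$ is the normal density. So $\Pr(\omega_j\le x)\le4x$ for all $x>0$, and integration gives

$$\mathrm E\,\omega_j^{-1/2}\le4.\tag{S3}$$

**Standard facts.** Let $Z$ be an $N\times p$ standard Gaussian matrix with $N\ge p$, and let $v$ be a fixed unit vector.

- $1/\{v^T(Z^TZ)^{-1}v\}\sim\chi^2_{N-p+1}$, and $\mathrm E(Z^TZ)^{-1}=I/(N-p-1)$ if $N>p+1$ (Muirhead, 1982, Sec 3.2).
- $\Pr\{\sigma_{\min}(Z)\le\sqrt N-\sqrt p-x\}\le e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- $\Pr(|\chi_k^2-k|>2\sqrt{kx}+2x)\le2e^{-x}$ (Laurent and Massart, 2000, Lemma 1).

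**Lemma 1.** Let $L\ge\log(2N)$ and $\epsilon\le c$. For any positive $w$, the following hold with probability at least $1-e^{-2L}$.

(i) $|(W^{-1}-I)_{jk}|\le C\sqrt{L/d}$ and $|\xi_j|\le C\sqrt L$ for all $j,k$. Also $\|\sqrt w\,g(0)\|_{W^{-1}}\le C\sqrt\mu$.

(ii) $W\succeq\{d/(16N)\}I$.

(iii) $\nu\sqrt\lambda|z_i^Tu|\le C\sqrt{\nu\lambda NL/d}$ for all $i$ and all $u\in\{\hat u,\tilde u^1,\dots,\tilde u^p\}$.

*Proof.* For (i), apply the chi-square facts in the directions $\iota_j$, $\iota_j+\iota_k$ and $\sqrt w\,g(0)$. Then use polarization, (S1), the Gaussian tail bound and a union bound.

Next put $k=1+\lfloor6\nu K\lambda d\rfloor$. By (3), $kL\le C\epsilon^2d^2/N$. Apply the singular value bound with $x^2=12kL$ to each matrix obtained by deleting $k$ rows of $Z$. There are at most $N^k$ of them. Outside an event of probability $e^{-5L}$, all satisfy

$$\sigma_{\min}\ge\frac{d-k}{2\sqrt N}-x\ge\frac d{4\sqrt N}.\tag{S4}$$

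This implies (ii).

For (iii) we may take $\nu=1$. The bound on $b'''$ gives $b(\zeta)\ge b_2\min(\zeta^2,1)/6$ for all $\zeta$, and $b(\zeta)\le3b_2\zeta^2/2$ for $|\zeta|\le1$. Let $u'$ solve the problem that defines $u$, with row $i$ deleted. Comparison with 0 gives

$$\sum_{i'\ne i}\min\{\lambda(z_{i'}^Tu')^2,1\}\le6K\lambda d.$$

After deleting a suitable set of $k$ rows, including row $i$, the remaining terms $(z_{i'}^Tu')^2$ therefore sum to at most $6Kd$. By (S4), $\|u'\|_2^2\le CN/d$.

Since $z_i$ is independent of $u'$, a union bound gives $|z_i^Tu'|\le C\sqrt{LN/d}$ for all $N(p+1)$ choices of $i$ and $u$, outside a further event of probability $e^{-5L}$. Adding the optimality inequalities for $u$ and $u'$ gives $b(\sqrt\lambda z_i^Tu)\le b(\sqrt\lambda z_i^Tu')$. As $\sqrt\lambda|z_i^Tu'|\le C\epsilon<1/3$, the bounds on $b$ imply $|z_i^Tu|\le3|z_i^Tu'|$. ∎

Define $\epsilon_w^2=L(1+\|\sqrt w\|^2+\nu\lambda N)/d$. The Cauchy–Schwarz inequality gives $\|\sqrt w\|^2\le M\|w\|$, so $\epsilon_w\le C\epsilon$ whenever $\|w\|\le C$.

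**Lemma 2.** Let $\|w\|\le64K^2$ and $\epsilon\le c$, and write $\hat\theta=\sqrt w\,\hat u$. On the event of Lemma 1, the following hold for every $j$.

(a) For $u\in\{\hat u,\tilde u^j\}$, we have $\|u\|_\infty\le2\|u\|_W\le\min(4\sqrt K,C\sqrt\mu)$. Both $2R(\hat u)$ and $g(\hat\theta)^T\hat\theta$ equal $(1+O(\epsilon))\|\hat u\|_W^2$. Moreover,

$$d\sigma_j^2=(1+O(\epsilon))\|\tilde u^j\|_W^2,\qquad\|g(\hat\theta)-g(0)\|_\infty\le C\sqrt\mu .$$

(b) $\hat\theta_j=\sqrt{w_j}\,Q_j/h_j$, where $1-C\epsilon\le h_j\le1+C(\epsilon+w_j)$. Also

$$|\tilde g_j-g_j(\hat\theta)|+\|\hat u-\tilde u^j\|_W\le C|Q_j|.$$

(c) The residual $\rho=\hat\theta-w\,g(\hat\theta)$ satisfies

$$|\rho_j|\le C\epsilon_ww_j+C\sqrt{w_j\mu L/d},\qquad\|\rho\|\le C\epsilon\|w\|.$$

(d) $|\hat\theta_j|/\mu(\hat\theta)\ge c\,\omega_j\sqrt{w_j/(\mu d)}$.

*Proof.* (a) The ratios $b''(\zeta)/b_2$, $b'(\zeta)/(b_2\zeta)$ and $2b(\zeta)/(b_2\zeta^2)$ lie between $e^{-\nu|\zeta|}$ and $e^{\nu|\zeta|}$. Lemma 1(iii) and the identity $g(\hat\theta)^T\hat\theta=\hat u^T\nabla R(\hat u)$ give the three approximations. They also give

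$$\tfrac14\|u\|_W^2\le R(u)\le f(0)-f(\sqrt w\,u)\le g(0)^T(\sqrt w\,u)\le C\sqrt\mu\,\|u\|_W .$$

The norm bounds follow, using $R(u)\le K$ and $u_k^2\le(W^{-1})_{kk}\|u\|_W^2$. If $H$ is the mean Hessian of $f$ between $0$ and $\hat\theta$, then

$$\|g(\hat\theta)-g(0)\|_\infty^2\le K\hat\theta^TH\hat\theta=K\{g(0)-g(\hat\theta)\}^T\hat\theta\le Kg(0)^T\hat\theta\le C\mu .$$

(b) Put $v=\hat u-\tilde u^j$. Let $H$ and $\bar W$ be the mean Hessians of $f$ and $R$ along the corresponding segment, and let $B=D^{1/2}HD^{1/2}$. Subtracting the gradients of $G$ at the endpoints gives

$$(B+\bar W)v=Q_j\iota_j,\qquad(1-C\epsilon_w)W\preceq\bar W\preceq(1+C\epsilon_w)W.\tag{S5}$$

Thus $\hat u_j=Q_j/h_j$, where $h_j=\min\{x^T(B+\bar W)x:x_j=1\}$. Dropping $B$ gives the lower bound on $h_j$. For the particular vector $x=W^{-1}\iota_j$, Lemma 1(i) gives

$$x_j=\|x\|_W^2=1+O(\epsilon_w),\qquad\|x-\iota_j\|_B\le C\sqrt{L/d}\,\|\sqrt w\|\le C\epsilon_w.\tag{S6}$$

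Since $B_{jj}\le Kw_j$, the trial vector $x/x_j$ gives the upper bound on $h_j$. Finally,

$$\|v\|_B^2+\|v\|_{\bar W}^2=Q_j^2/h_j,\qquad|\tilde g_j-g_j(\hat\theta)|=|(HD^{1/2}v)_j|\le\sqrt K\|v\|_B .$$

(c) Multiply (S5) by $x^T$. By (S6) and the last display,

$$x^T\bar Wv=\hat u_j+O(\epsilon_w|Q_j|),\qquad x^TBv=\sqrt{w_j}\{\tilde g_j-g_j(\hat\theta)\}+O(\epsilon_w|Q_j|).$$

With (S2), this yields

$$\hat u_j=\sqrt{w_j}\,g_j(\hat\theta)+\sigma_j\xi_j+O(\epsilon_w|Q_j|).$$

The entrywise bound follows from $|\tilde g_j|\le2K$ and $|\sigma_j\xi_j|\le C\sqrt{\mu L/d}$. The norm bound follows from $\mu\|\sqrt w\|^2\le M\|w\|^2$.

(d) We have $\|\hat\theta\|_\infty\le2\sqrt\mu\|\hat u\|_W$. By Lemma 1(ii) and $N/d\le1+\sqrt s$, we also have $\|\hat\theta\|_1/s\le\sqrt{\mu/s}\,\|\hat u\|_2\le C\sqrt\mu\|\hat u\|_W$. Parts (a) and (b), with $|\xi_j|\le\sqrt d$, now give

$$\mu(\hat\theta)\le C\sqrt\mu\,(\sqrt d\,\sigma_j+|Q_j|)\le C\sqrt{\mu d}\,|Q_j|/\omega_j .$$

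Combine this with $|\hat\theta_j|\ge c\sqrt{w_j}|Q_j|$. ∎

## S.2 Proof of Theorem 1

Work on the event of Lemma 1. The point $\theta^\circ$ minimizes $f+\frac12\sum_j\theta_j^2/w_j$. It lies in $\mathcal C_0$ and satisfies $\theta^\circ=w\,g(\theta^\circ)$.

Let $v=\hat\theta-\theta^\circ$, and let $H$ be the mean Hessian of $f$ between the two points. Then $v+DHv=\rho$. Multiplying by $v^TH$ gives $\|v\|_H\le\|\rho\|_H\le\sqrt K\|\rho\|$, so $\|Hv\|_\infty\le K\|\rho\|$. By Lemma 2(c),

$$\|v\|\le\|\rho\|+\|w\|\,\|Hv\|_\infty\le C\epsilon .$$

Put $J(\theta)=f(\theta)+g(\theta)^T\theta/2$. Then $l_p^\circ(\theta^\circ)/\Lambda=J(\theta^\circ)$, and $\bar l_p(\hat\theta)/\Lambda=J(\hat\theta)+O(\epsilon)$ by Lemma 2(a). The gradient bounds and $\|\theta^\circ\|\le2K^2$ give $|J(\hat\theta)-J(\theta^\circ)|\le C\|v\|$. ∎

## S.3 Proof of Theorem 2

For part 1, replace $K$ by $K/\delta$, so that it suffices to reach accuracy $1/K$. Put $\eta=1/(80K^2)$. By (4), we may take $1/s$ and $\epsilon L^2$ smaller than any of the constants chosen below. Every minimizer $\theta^*$ of $F$ satisfies $\|\theta^*\|_1\le K$.

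Step $t$ is the passage from $\theta^{(t)}$ to $\theta^{(t+1)}$. Write $\mu_t=\mu(\theta^{(t)})$. When a coordinate $j$ is fixed, write $r_t=|\theta_j^{(t)}|/\mu_t\le1$, and index the quantities in (S2) and (S3) by $t$.

### S.3.1 The Good Event

Require first that Lemma 1 hold at every step. Since $s>64K^2$, at most $64K^2$ entries of $g$ exceed $1/4$ in absolute value at any point of $\mathcal C_0$. Separating those entries and using Lemma 2(a),(c), we obtain

$$\|\theta^{(t+1)}\|_\infty\le4\sqrt{K\|\theta^{(t)}\|_\infty},\qquad\|\theta^{(t+1)}\|\le2K\|\theta^{(t)}\|_\infty+\tfrac12\|\theta^{(t)}\|.\tag{S7}$$

By induction, $\|\theta^{(t)}\|_\infty\le16K$ and $\|\theta^{(t)}\|\le64K^2$, so Lemma 2 applies throughout. Since $|\rho_j|\le w_j/4+C\mu L/d$ and $pL/d\le\epsilon^2\sqrt s$, the same separation gives

$$\|\theta^{(t+1)}\|_1\le(C+s/2+C\epsilon^2\sqrt s)\mu_t\le s\mu_t.\tag{S8}$$

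Put $\chi_t=\operatorname{sgn}(\tilde g_t)|\theta_j^{(t)}|^{1/2}\sigma_t/\mu_t$. This is determined by the past and the columns other than $j$. Lemma 2(a) gives $\chi_t^2\le C_1r_t/d$ for a constant $C_1$. Let $\vartheta=\eta d/C_1$. For every $j$ and every interval $I$ of steps, require also that

$$\prod_{t\in I}\omega_t\ge16^{-|I|}e^{-8L},\qquad\sum_{t\in I}\chi_t\xi_t\ge-\frac\vartheta2\sum_{t\in I}\chi_t^2-\frac{4L}\vartheta.\tag{S9}$$

Each requirement fails with probability at most $e^{-4L}$ by Markov's inequality. For the first, use (S3) and successive conditioning. For the second, use that $\exp(-\vartheta\sum\chi_t\xi_t-\frac12\vartheta^2\sum\chi_t^2)$ has mean one.

There are at most $pT^2\le e^{2L}$ pairs $(j,I)$. All the requirements therefore hold on an event $\mathcal E$ of probability at least $1-(T+2)e^{-2L}\ge1-\beta$. We work on $\mathcal E$, at times not exceeding $T$.

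### S.3.2 Growth of Small Coefficients

**Lemma 3.** For every $j$ and $t$, $r_t\ge e^{-CL}$. For every interval with $|I|\ge CL$, $\sum_{t\in I}r_t\ge c|I|/d$.

*Proof.* Let $v_t=\log(dr_t)\le L$. Lemma 2(d) gives

$$v_{t+1}\ge v_t/2+\log\omega_t-\log C.\tag{S10}$$

Since $v_0\ge-CL$ and $\log\omega_t\ge-CL$, we get $v_t\ge-CL$ for all $t$. Sum (S10) over $I$, bound the boundary terms by $CL$, and apply (S9). This gives $\sum_Iv_t\ge-|I|\log C-CL$. The inequality of arithmetic and geometric means finishes the proof. ∎

**Lemma 4.** There is $\tau\le CL$ with the following property. If $|g_j(\theta^{(t+1)})|\ge1+5\eta$ at $\tau$ consecutive steps, then $\mu_{t+1}>(1+\eta)\mu_t$ at one of them.

*Proof.* Consider a run of steps, starting at $t_0$, on which the gradient bound holds and $\mu_{t+1}\le(1+\eta)\mu_t$. We bound its length.

If $r_t>\epsilon$, Lemma 2(c) gives $|\rho_j|\le C\sqrt\epsilon\,w_j\le\eta w_j$, and hence $r_{t+1}\ge(1+\eta)r_t$. Since $r_t\le1$ and $\log(1/\epsilon)\le L$, the run ends within $CL$ further steps.

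It remains to bound the initial part of the run, on which $r_t\le\epsilon$. There $w_j\le C\epsilon$ and $|Q_j|\le C\sqrt\epsilon$. Lemma 2(b) gives $|\tilde g_t|\ge1+4\eta$ and $(1+\eta)h_j\le1+2\eta$. Consequently,

$$(1+2\eta)r_{t+1}\ge(1+4\eta)r_t+\chi_t\xi_t .$$

Let $\Sigma_k=\sum_{i=0}^{k-1}r_{t_0+i}$. Summing over the first $k$ steps and using (S9) yields

$$(1+2\eta)\Sigma_{k+1}\ge(1+\tfrac72\eta)\Sigma_k-CL/d.$$

By Lemma 3, there is $k_0\le CL$ such that the subtracted term is at most $\eta\Sigma_k/2$ for $k\ge k_0$. From then on $\Sigma_{k+1}\ge(1+\eta/2)\Sigma_k$, and so

$$1\ge r_{t_0+k}\ge\eta\Sigma_k/2\ge(1+\eta/2)^{k-k_0}/d.$$

This forces $k\le CL$. ∎

**Lemma 5.** There are a constant $c_1$ and an integer $\tau'$ with $\tau\le\tau'\le CL$ such that the following holds. If $\|g(0)\|_\infty\ge1+6\eta$, then no $\tau'+1$ consecutive iterates all have norm at most $c_1$.

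*Proof.* Take $c_1\le\eta/K$, and choose $j$ with $|g_j(0)|\ge1+6\eta$. Consider such a run, extended backward to its first time $t_0$. Along it, $|g_j|\ge1+5\eta$. Put $\pi_t=\mu_{t+1}/\mu_t$. By Lemma 4, $\pi_{t_1}>1+\eta$ for some $t_1\in[t_0,t_0+\tau)$.

We first bound $\mu_{t_1}$ from below. At any step that ends in the run, Lemma 2(b) gives

$$1\le|\tilde g_t|+C|Q_j|\le C|\tilde g_t|+C\epsilon .$$

Hence $|\tilde g_t|\ge c$ and $|\theta_j^{(t+1)}|\ge c\,\omega_t|\theta_j^{(t)}|$. If $t_0=0$, then $|\theta_j^{(0)}|\ge e^{-L}$. Otherwise $\mu_{t_0-1}\ge c_1/p$, and Lemma 3 gives $|\theta_j^{(t_0-1)}|\ge e^{-CL}$. In both cases (S9) yields $\mu_{t_1}\ge e^{-CL}$.

We next show that the growth persists. Suppose $\pi_t>1$. By (S8), $\mu_{t+1}=|\theta_k^{(t+1)}|$ for some $k$. Lemma 2(c), applied at steps $t$ and $t+1$, gives

$$\pi_t\le|g_k(\theta^{(t+1)})|+C\epsilon,\qquad\pi_{t+1}\ge|g_k(\theta^{(t+2)})|-C\epsilon .$$

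By Lemma 2(a), both gradients are within $C\sqrt{\mu_{t+1}}$ of $g_k(0)$. Thus

$$\pi_{t+1}\ge\pi_t-C\epsilon-C\sqrt{\mu_{t+1}} .$$

As long as the ratios stay above $1+\eta/2$, the last terms are dominated by a geometric series with sum $C\sqrt{c_1}$, where $C$ does not depend on $c_1$. Choose $c_1$ to make this sum at most $\eta/4$. Then choose $\tau'\le CL$ so that $(1+\eta/2)^{\tau'-\tau}e^{-CL}>c_1$.

Since $C\epsilon\tau'\le\eta/4$, induction gives $\pi_t\ge1+\eta/2$ for $t_1\le t<t_0+\tau'$. Hence $\mu_{t_0+\tau'}>c_1$, a contradiction. ∎

### S.3.3 Proof of Part 1

The many tiny coefficients can have a large total $l_1$ norm, so we remove them from the objective. Set $a=\epsilon/M$. At step $t$, write

$$\psi_j=(|\theta_j^{(t)}|-a)_+,\qquad\varsigma_j=\operatorname{sgn}\theta_j^{(t)},\qquad g_j^+=g_j(\theta^{(t+1)}),$$

and let $\psi_j^+$ be the value of $\psi_j$ at time $t+1$. Define

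$$\Psi_t=\sum_j\psi_j,\qquad\Delta_t=f(\theta^{(t)})+\Psi_t-\min F,\qquad\mathcal D_t=\sum_j\psi_j(g_j^+-\varsigma_j)^2 .$$

By convexity, $\Delta_{t+1}-\Delta_t\le\sum_jE_j$, where

$$E_j=\psi_j^+-\psi_j-g_j^+(\theta_j^{(t+1)}-\theta_j^{(t)}).$$

Since $L/d\le\epsilon a$, Lemma 2(c) gives $|\rho_j|\le\min\{(w_j+a)/4,\ C\epsilon\}$.

If $|g_j^+|\le1/4$, then $|\theta_j^{(t+1)}|\le w_j/2+a/4$, so $\psi_j^+\le\psi_j/2$. Using $w_j\le\psi_j+a$, we get

$$E_j\le-\tfrac12\psi_j+|g_j^+|\big(\tfrac54\psi_j+\tfrac32a\big)\le-\tfrac3{16}\psi_j+\tfrac32a|g_j^+|.$$

At most $64K^2$ coordinates remain. For each of them, checking the two possible signs of $g_j^+\varsigma_j$ gives

$$E_j\le-w_j\{1-|g_j^+|+(g_j^+)^2-g_j^+\varsigma_j\}+C\epsilon\le-\tfrac12w_j(g_j^+-\varsigma_j)^2+C\epsilon .$$

As $a\|g^+\|_1\le aM\|g^+\|_*\le2K\epsilon$, we conclude that

$$\Delta_{t+1}\le\Delta_t-\mathcal D_t/10+C\epsilon,\qquad\Psi_{t+1}\le\Psi_t/2+C.\tag{S11}$$

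Since $\Psi_0\le K\sqrt p$, both $\Psi_t$ and $\Delta_t$ are at most $C$ for $t\ge L$. For such $t$, the identity $\theta^{(t+1)}-\theta^{(t)}=w(g^+-\varsigma)+\rho$ and the bound $\sum_j\psi_j|g_j^+-\varsigma_j|\le\sqrt{\Psi_t\mathcal D_t}$ give

$$\|\theta^{(t+1)}-\theta^{(t)}\|+\big|\Psi_t-(g^+)^T\theta^{(t)}\big|\le C(\sqrt{\mathcal D_t}+\epsilon).\tag{S12}$$

Convexity gives $\Delta_t\le\Psi_t-g(\theta^{(t)})^T\theta^{(t)}+(\|g(\theta^{(t)})\|_\infty-1)\|\theta^*\|_1$. By (S12) and the Lipschitz bound on $g$,

$$\Delta_t\le C(\sqrt{\mathcal D_t}+\epsilon)+K\big(\|g(\theta^{(t)})\|_\infty-1\big)_+.\tag{S13}$$

We claim that, for a sufficiently small constant $c_2$,

$$t_0\ge L\ \text{ and }\ \Delta_{t_0}>\frac1{4K}\quad\Longrightarrow\quad\sum_{t=t_0}^{t_0+\tau'-1}\mathcal D_t\ge\frac{c_2^2}{\tau'}.\tag{S14}$$

Suppose not. By (S12) and $\epsilon\tau'\le c_2$, all iterates in this window lie within $Cc_2$ of $\theta^{(t_0)}$. By (S13), $|g_j(\theta^{(t_0)})|\ge1+10\eta$ for some $j$, so $|g_j|\ge1+9\eta$ throughout the window. Lemma 4 provides a step with

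$$\eta\mu_t<\mu_{t+1}-\mu_t\le Cc_2 .$$

At that step, (S7) gives $\|\theta^{(t)}\|\le2K\mu_t+\frac12\|\theta^{(t)}\|+Cc_2$. Every iterate in the window therefore has norm at most $Cc_2\le c_1$, and $|g_j(0)|\ge1+8\eta$. This contradicts Lemma 5 and proves (S14).

Sum (S11) over a window. Since $\epsilon L^2$ is small, (S14) gives

$$\Delta_{t+\tau'}\le\max\{\Delta_t-c/L,\ 1/(2K)\}\qquad(t\ge L).$$

Thus $\Delta_t\le1/(2K)$ for all $t\ge CL^2$. The point $\check\theta=(\varsigma_j\psi_j)_j$ is within $aM=\epsilon$ of $\theta^{(t)}$, and

$$F(\check\theta)-\min F\le\Delta_t+3K\epsilon\le1/K .\qquad∎$$

### S.3.4 Proof of Part 2

Return to the original $K$, and apply part 1 with accuracy $\delta_1=\min(\delta,K^{-20})$. Since $|S|\le K^2\le s$, the norm is Euclidean on vectors supported on $S$. By convexity,

$$\delta_1\ge\sum_j\{|\check\theta_j|-g_j(\theta^*)\check\theta_j\}\ge\|\check\theta_{S^c}\|_1/K .$$

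Setting $\check\theta_{S^c}$ to zero gives a point $\theta'$ with $F(\theta')-\min F\le4K^2\delta_1$. The curvature assumption and convexity bound this difference from below by $\min(\|\theta'-\theta^*\|,1/K)^2/(2K)$. It follows that

$$\|\theta^{(t)}-\theta^*\|\le K^{-4}/2\qquad(t\ge CL^2).$$

For $j\notin S$ we now have $|g_j|\le1-1/(2K)$. Lemma 2(c) gives

$$|\theta_j^{(t+1)}|\le\{1-1/(4K)\}|\theta_j^{(t)}|+CL/d .$$

After $CL$ more steps, $|\theta_j^{(t)}|\le CL/d$. Let $\epsilon_*$ be the expression in braces in (5). From then on, $\|\theta_{S^c}^{(t)}\|\le C\epsilon_*$ and $\|\sqrt w\|\le C(1+M\sqrt{L/d})$, so $\epsilon_w\le C\epsilon_*$.

Put $v_t=\theta_S^{(t)}-\theta_S^*$ and $D_*=\operatorname{diag}|\theta_S^*|$. Let $H$ be the mean Hessian of $f$ between $\theta^*$ and $\theta^{(t+1)}$. For $j\in S$ the signs agree, so $w_jg_j(\theta^*)=\theta_j^{(t)}$. Lemma 2(c) therefore gives

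$$(I+D_*H_{SS})v_{t+1}=v_t+(D_*-D_{SS})H_{SS}v_{t+1}+O(\epsilon_*).$$

The middle term has Euclidean norm at most $K^{-3}\|v_t\|_2/2$. Also $I/K\preceq D_*\preceq KI$ and $H_{SS}\succeq I/K$. Multiplying by $D_*^{-1/2}$, we find

$$(1+K^{-2})\|v_{t+1}\|_{D_*^{-1}}\le(1+K^{-2}/2)\|v_t\|_{D_*^{-1}}+C\epsilon_* .$$

Another $CL$ steps give (5). ∎

## S.4 Proof of Theorem 3

In this section $C$ and $c$ are powers of $K/\beta$. Put $\kappa=d+\sqrt p$ and $\lambda'=\lambda/(m\Lambda)$, and redefine $W=\lambda'Z^TZ$, so that $R(u)=\|u\|_W^2/2$. Equations (S2) and (S3) and the exact identities in the proof of Lemma 2(b) remain valid, with $\sigma_j=\sqrt{\lambda'}\|\tilde u^j\|_W$.

Let $\mathcal A$ be the event that $\|\theta^{(t)}-\theta^*\|_2\le c_0\sqrt p/\kappa$ for all $t\le k$, and suppose $\Pr(\mathcal A)>\beta$. The constants below do not depend on $c_0$, provided it is small. On $\mathcal A$, each step satisfies

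$$\|w\|_1\le C\sqrt p,\qquad W\hat u=\sqrt w\,g(\hat\theta),\qquad c\le\|\hat u\|_W^2=g(\hat\theta)^T\hat\theta\le C.\tag{S15}$$

*Step 1: the range of $\lambda'$.* Take $i\in S$ and consider the first fit. On $\mathcal A$, both $|\hat u_i|$ and $|(W\hat u)_i|$ are at least $c$. By the Cauchy–Schwarz inequality and (S15), $(W^{-1})_{ii}\ge c$ and $W_{ii}\ge c$.

Now $1/(W^{-1})_{ii}\sim\lambda'\chi^2_{d+1}$ and $W_{ii}\sim\lambda'\chi_N^2$. Since $\Pr(\mathcal A)>\beta$, the Chernoff bound $\Pr(\chi_r^2\le xr)\le\sqrt{ex}$ and Markov's inequality give

$$c/N\le\lambda'\le C/(d+1).\tag{S16}$$

*Step 2: the curvature in one coordinate.* Let $Z_j$ be column $j$ of $Z$. Since $B\preceq KD$, we have $h_j\le Kw_j+\lambda'Y_j$, where

$$Y_j=\min_v\Big\{\big\|Z_j-\sum_{i\ne j}v_iZ_i\big\|_2^2+\frac K{\lambda'}\sum_{i\ne j}w_iv_i^2\Big\}.$$

For an integer $r\ge1$, omit any $r$ of the other columns and regress $Z_j$ on the rest by least squares. If none remain, take $v=0$. The expected residual sum of squares is at most $d+1+r$, and each fitted coefficient has second moment $1/(d+r)$. Given the past, therefore,

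$$\mathrm EY_j\le d+1+r+\frac{K\|w\|_1}{\lambda'r}.$$

Take $r=\lceil p^{1/4}/\sqrt{\lambda'}\rceil$. Define $V_j=1+\sqrt{\lambda'/\kappa}\,Y_j$ if the current iterate is in the ball defining $\mathcal A$, and $V_j=1$ otherwise. By (S16) and the bound on $\|w\|_1$, the conditional mean of $V_j$ is at most $C$. On $\mathcal A$,

$$h_j\le Kw_j+\sqrt{\lambda'\kappa}\,V_j .$$

*Step 3: a recursion for the zero coefficients.* Let $j\notin S$, so that $w_j\le1$ on $\mathcal A$. By (S15),

$$c\le\|\hat u\|_W\le\|\tilde u^j\|_W+|Q_j|/\sqrt{h_j}.$$

Hence either $|Q_j|\ge c\,\omega_j\sqrt{\lambda'}$ or $|Q_j|\ge c\sqrt{h_j}$. Substituting into $|\hat\theta_j|=\sqrt{w_j}|Q_j|/h_j$ gives, respectively,

$$|\hat\theta_j|\ge c\,\omega_j\min\Big\{\sqrt{\lambda'},\ \frac{\sqrt{w_j/\kappa}}{V_j}\Big\}\qquad\text{or}\qquad|\hat\theta_j|\ge c\min\Big\{1,\ \Big(\frac{w_j}{\sqrt{\lambda'\kappa}\,V_j}\Big)^{1/2}\Big\}.$$

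By (S16) and $N\le\kappa^2$, we have $c/\kappa\le\sqrt{\lambda'}\le C$. Put $x_{j,t}=\min(1,\kappa|\theta_j^{(t)}|)$, and let $\Omega_{j,t}=\min(\omega_j,1)/V_j$ at step $t$. In both cases,

$$x_{j,t+1}\ge c\,\Omega_{j,t}\sqrt{x_{j,t}}\qquad\text{on }\mathcal A .$$

As $x_{j,0}\ge e^{-2^k}$, iteration yields $x_{j,k}\ge c\prod_{i=0}^{k-1}\Omega_{j,k-1-i}^{2^{-i}}$.

*Step 4: conclusion.* By (S3) and the Cauchy–Schwarz inequality, $\Omega_{j,t}^{-1/4}$ has conditional mean at most $C$. Successive conditioning and Jensen's inequality give $\mathrm E(x_{j,k}^{-1/4}1_{\mathcal A})\le C$. By convexity, the same bound holds for the average $\bar x$ of $x_{j,k}$ over $j\notin S$.

There are at least $p/2$ such indices, so $\bar x\le2c_0$ on $\mathcal A$. Thus $\Pr(\mathcal A)\le Cc_0^{1/4}$. For $c_0=(\beta/K)^A$ this contradicts $\Pr(\mathcal A)>\beta$. ∎

## S.5 Proof of Proposition 1

Let $\mathcal P$ be the kernel of (6), and let $\mathcal V(U)=|U|+|U|^{-1/2}$. By the calculation behind (S3),

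$$\mathcal P\mathcal V(U)\le|g_0||U|+|U|^{1/2}+4|U|^{-1/4}\le\varrho\,\mathcal V(U)+C'$$

for some $\varrho<1$ and $C'<\infty$. The sublevel sets of $\mathcal V$ are compact in $\mathbb R\setminus\{0\}$, and the transition density is positive and continuous. The transition laws from each such set therefore dominate a common nonzero measure.

Under these drift and minorization conditions, Harris' theorem (Hairer and Mattingly, 2011, Theorem 1.2) gives a unique invariant law $\Pi_{g_0}$. It also gives convergence to this law in total variation, uniformly over initial laws with bounded $\mathcal V$-moment.

Under the invariant law, (6) implies

$$\Pr(|U|>x)\ge\Pr(|U|>x^{2/3})\Pr(\xi>x^{2/3}).$$

No Gaussian law satisfies this for large $x$.

Now let $U_t=d\,\theta_j^{(t)}/\|\theta^*\|_1$. Work on the event $\mathcal E$ with $\beta=N^{-2}$ and $T=t_N$, at times $t\ge t_N/2$. Theorem 2 gives $w_j\to0$ and $Q_j\to0$. Lemma 2(a),(b) then give, uniformly over these times,

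$$h_j\to1,\qquad\tilde g_j\to g_0,\qquad d\sigma_j^2=g(\hat\theta)^T\hat\theta+o(1)=\|\theta^*\|_1+o(1).$$

Consequently,

$$U_{t+1}=(g_0+o(1))|U_t|+(1+o(1))|U_t|^{1/2}\xi_t,\tag{S17}$$

where $\xi_t$ is standard normal and independent of the past.

In particular $|U_{t+1}|\le(1-c)|U_t|+C\xi_t^2$. Iterating from time $\lceil t_N/2\rceil$, where $|U_t|\le CL$, bounds the first moment. Iterating (S10), and using (S3) and $\mu_t\ge c$, bounds the moment of order $-1/2$. Thus, for every fixed $k$,

$$\limsup_N\mathrm E\{\mathcal V(U_{t_N-k})1_{\mathcal E}\}\le C,$$

with $C$ independent of $k$.

Every subsequence therefore has a further subsequence along which $U_{t_N-k}$ converges in law, for each $k$, to some $\Pi^{(k)}$ with $\mathcal V$-moment at most $C$. By (S17), $\Pi^{(0)}=\Pi^{(k)}\mathcal P^k$ for all $k$. Letting $k\to\infty$ gives $\Pi^{(0)}=\Pi_{g_0}$. ∎
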